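# Nearly Tight Monotone Bounds for Alignable Mapping Kernels Between Cyclically Ordered Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the *alignable mapping kernel* between two rooted labeled trees in which the children of each node may be reversed or rotated. Let $n$ and $m$ be the sizes of the trees, and let $d$ and $D$ be the smaller and the larger of their degrees. Hirata, Kuboyama and Yoshino conjectured that this kernel is computable in $O(nmD^2)$ time for *biordered* trees, in $O(nmdD^3)$ time for *cyclic-ordered* and *cyclic-biordered* trees, and in polynomial time for *bounded-degree unordered* trees. We prove the conjecture with $O(nmD^2)$, $O(nmdD^2)$ and $O(nm)$ additions and multiplications, respectively. Our main result is that the first two bounds are optimal, up to polylogarithmic factors in $D$, for monotone arithmetic circuits whose inputs are the $nm$ label similarities. This lower bound is unconditional. When subtraction is allowed, we lower the factor $D^2$ to $D^{\omega-1+\varepsilon}$, where $\omega$ is the exponent of matrix multiplication. For unbounded alphabets, and under the $k$-clique hypothesis for the real RAM, the exponent $\omega-1$ is optimal for biordered trees, and the cyclic cases remain polynomially harder than the biordered case.

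## 1 Introduction

A *mapping kernel* compares two rooted labeled trees by summing the weights of all node correspondences of a given kind. The usual kinds form a hierarchy [9]. Directly above the isolated-subtree mappings lie the *alignable mappings*, which are the correspondences induced by the tree alignments of Jiang *et al.* [7].

Between ordered and unordered trees, Yoshino and Hirata [16] placed three kinds of *cyclically ordered trees*. The children of a node may be reversed in a *biordered* tree, rotated in a *cyclic-ordered* tree, and both reversed and rotated in a *cyclic-biordered* tree. They computed the alignment distance in $O(nmD^2)$ time for the first kind and in $O(nmdD^3)$ time for the other two. Here $n$ and $m$ are the sizes of the two trees, and $d$ and $D$ are the smaller and the larger of their degrees.

Hirata, Kuboyama and Yoshino [5] then gave recurrences for five kernels, from the top-down kernel to the isolated-subtree kernel. These take $O(nm)$ time for biordered trees and $O(nmdD)$ time in the cyclic cases. For the alignable kernel, they conjectured the bounds of [16], together with a polynomial bound for bounded-degree unordered trees.

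The conjecture does not follow by replacing minima with sums, because one mapping arises from many alignments and many reorderings. For ordered trees, Chauve *et al.* [3] removed the first ambiguity with an unambiguous grammar. We know of no earlier algorithm or lower bound for the alignable kernel between cyclically ordered trees.

In this paper, we first prove the conjecture, saving a factor $D$ in the cyclic cases. Next, we show that only logarithmic factors remain to be saved by any *monotone* computation, that is, one that only adds and multiplies. The bounds are as follows.

| Trees | Conjecture [5] | Upper bound (Theorem 1) | Monotone lower bound (Theorem 3) |
|---|---|---|---|
| biordered | $O(nmD^2)$ | $O(nmD^2)$ | $\Omega(nmD^2/\log^4 D)$ |
| cyclic-ordered, cyclic-biordered | $O(nmdD^3)$ | $O(nmdD^2)$ | $\Omega(nmdD^2/(\log^4 D\log d))$ |

The lower bounds hold for all $D\ge 42$ and $9\le d\le D$, provided that $n$ and $m$ exceed a fixed multiple of $D$. In terms of size alone, the monotone complexity is thus $n^4$ with reversals and $n^5$ with rotations, up to logarithmic factors. All our lower bounds use trees with distinct labels and regard the similarities as inputs. We claim no lower bound for a fixed alphabet.

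Since the recurrences in [5] also subtract, we finally consider unrestricted arithmetic. Fast matrix multiplication replaces $D^2$ with $D^{\omega-1+\varepsilon}$ (Theorem 2). Under the $k$-clique hypothesis for the real RAM, the exponent $\omega-1$ is optimal for biordered trees, so the $O(nm)$ bound of [5] does not extend to the alignable kernel. Under the same hypothesis, the exponent in $n+m$ is at least $5\omega/3$ in the cyclic cases (Theorem 4). This exceeds the exponent $\omega+1$ that suffices for biordered trees.

The lower bounds rest on one construction, in which two trees interlock in a ring. A small binary subtree of one tree carries a value between two distant places of the other tree, by sending each of its leaves left or right. We analyze the resulting polynomial with the parse-tree method of Jerrum and Snir [6], in the form that Komarath *et al.* [8] used to extend Schnorr's clique bound [13]. The conditional bounds group the vertices of a clique as in Nešetřil and Poljak [12] and Abboud *et al.* [1]. Checking a clique through overlapping windows of a cycle follows Lincoln *et al.* [10].

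## 2 Preliminaries

Every *tree* is rooted and labeled, and is given with a left-to-right order among siblings, which we call the *input order*. We write $|T|$ for its number of nodes, $d(v)$ for the number of children of $v$, and $d(T)$ for the maximum of $d(v)$. A *forest* is a sequence of trees, $F\bullet F'$ is the concatenation of two forests, and $a(F)$ is the tree with root $a$ and child forest $F$. We write $\langle F\rangle$ when the root needs no name, and $[k]$ for $\{1,\dots,k\}$.

The input trees are $T_1$ and $T_2$, each with at least two nodes. In upper bounds, $n=|T_1|$, $m=|T_2|$, $d=\min\{d(T_1),d(T_2)\}$ and $D=\max\{d(T_1),d(T_2)\}$.

**Definition 1 (Reordering, *cf.* [5,16]).** Let $\pi\in\{b,c,cb,u\}$. A *$\pi$-reordering* of a tree is obtained by treating the list of children of each node independently, as follows.

1. For $\pi=b$, the list is kept or reversed.
2. For $\pi=c$, it is rotated by any amount.
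3. For $\pi=cb$, it is kept or reversed, and then rotated by any amount.
4. For $\pi=u$, it is permuted arbitrarily.

We measure time on the *real RAM*, where exact $+$, $-$, $\times$, $/$ and comparisons of reals have unit cost. A *monotone circuit* has variables and nonnegative constants as inputs, and has binary addition and multiplication gates. Its *size* is the number of these gates. The following closure properties are standard (*cf.* [6]).

**Lemma 1.** *Suppose that a nonzero polynomial $P$ has a monotone circuit of size $s$.*

1. *Substituting nonnegative constants for variables does not increase the size.*
2. *For any integer weights on the variables, the sum of the terms of $P$ of minimum weight has a monotone circuit of size at most $s$.*
3. *For $q$ disjoint classes of variables, the sum of the terms of $P$ of degree exactly one in each class has a monotone circuit of size $O(3^qs)$.*

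*Proof.* Statement 1 is immediate. For statement 2, remove the gates that compute zero. Then, at each addition whose inputs have different minimum weights, keep only the input with the smaller one.

For statement 3, compute at each gate, for each set $J$ of classes, the part with degree one in the classes of $J$ and degree zero in the other classes. At a multiplication, this is a sum over the splits of $J$ into two sets. □

## 3 Alignable Mapping

In this section, we define the kernel and choose one alignment for each mapping between two ordered trees. *Deleting* a node of a forest means putting its children in its place.

**Definition 2 (Alignment [7]).** An *alignment* of ordered forests $F_1$ and $F_2$ is an ordered forest whose nodes are *1-singles* $u\in F_1$, *2-singles* $v\in F_2$ and *pairs* $(u,v)\in F_1\times F_2$. Every node of $F_1$ and $F_2$ occurs exactly once. Deleting the 2-singles gives $F_1$, and deleting the 1-singles gives $F_2$.

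**Definition 3 (Alignable Mapping Kernel).** A set $M$ is a *$\pi$-alignable mapping* between $T_1$ and $T_2$ if it is the set of pairs of an alignment of some $\pi$-reorderings of $T_1$ and $T_2$. Let $\sigma(u,v)\ge0$ be the similarity of the labels of $u$ and $v$, and let $\sigma(M)=\prod_{(u,v)\in M}\sigma(u,v)$. We define
$$\mathcal K^\pi(T_1,T_2)=\sum_{M\text{ is }\pi\text{-alignable}}\sigma(M).$$

Each mapping is counted once, and the empty mapping contributes 1. When all labels are distinct, we regard $\mathcal K^\pi(T_1,T_2)$ as a polynomial in the variables $\sigma(u,v)$.

Note that [5] does not spell out its alignable mappings. We follow Definition 1 and the recurrences of that paper, which reorder children. Definition 2 of that paper states its order conditions for siblings only. Read literally, it would leave the leaves of two subdivided stars unconstrained, and even the LCA-preserving kernel would be #P-hard.

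We call $M$ *order-preserving* for two ordered trees if their preorders induce the same order on $M$. Deletion changes neither the preorder nor the ancestor relation of the remaining nodes. Hence the pairs of an alignment are order-preserving and also preserve ancestors.

A node of an alignment is *idle* if its subtree contains no pair. Removing the idle nodes leaves the *core*, which is an alignment of the mapped nodes and their ancestors. We also view an alignment as its depth-first word of opening and closing brackets. A bracket *belongs to $T_i$* if its node is an $i$-single or a pair.

**Definition 4 (Normal Alignment).** An alignment of two trees with at least one pair is *normal* if it satisfies the following conditions.

- **(N1)** In the core, no 2-single has a 1-single as its only child.
- **(N2)** Every idle bracket of $T_2$ is immediately followed by a bracket belonging to $T_2$. Every idle bracket of $T_1$ is followed by zero or more idle brackets of $T_2$ and then by a bracket belonging to $T_1$.

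**Lemma 2.** *Let $M\ne\emptyset$.*

1. *For two ordered trees, every alignment of the mapped nodes and their ancestors with pair set $M$ is the core of exactly one alignment of the whole trees satisfying (N2).*
2. *Let $M$ be $\pi$-alignable and order-preserving for reorderings $T_1'$ and $T_2'$. Then $T_1'$ and $T_2'$ have exactly one normal alignment with pair set $M$.*

*Proof.* (1) In the bracket word of $T_i$, each maximal run of missing brackets consists of complete subtrees and is followed by a bracket $y$ of the core. Condition (N2) says exactly that this run is inserted as one block in front of $y$. If both trees have a run in front of $y$, then the run of $T_1$ comes first. The runs are balanced, so the result is an alignment with the given core.

(2) For a node $x$ of a core, let $M[x]$ be the set of pairs in its subtree. This is also the set of pairs with a component in the subtree of $x$ in its own tree. Thus $M[x]$ does not depend on the alignment, and it is an interval in the common preorder of $M$ in $T_1'$ and $T_2'$.

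Take the core of any alignment witnessing that $M$ is $\pi$-alignable, and sort the children of each node by these intervals. Both projections keep their parent relations and now have the sibling orders of $T_1'$ and $T_2'$. Hence a core exists for $T_1'$ and $T_2'$.

In any such core, $x$ is an ancestor of $y$ if $M[x]\supsetneq M[y]$, and nodes with disjoint sets are ordered as their intervals. The nodes with one and the same set form a path. Every node on this path except the lowest is a single with one child. Thus the only freedom is the interleaving of the 1-singles and the 2-singles on each such path, and every interleaving has the same projections. Condition (N1) selects the interleaving with the 1-singles on top. Statement 1 completes the proof. □

## 4 Alignable Mapping Kernels

### 4.1 Selecting One Reordering for Each Mapping

We describe the permitted orders of the children $x_1,\dots,x_s$ of a node by *tracks* and *windows*. A track is a sequence of children, and its window $[i,j]$ consists of the positions $i+1,\dots,j$.

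- For $\pi=b$, the tracks are the list and its reverse, each with the window $[0,s]$.
- For $\pi=c$, the track is the list written twice, as for cyclic strings [11]. Its windows are $[i,i+s]$ for $0\le i<s$.
- For $\pi=cb$, the tracks are the doubled list and its reverse, with the same windows.
- For $\pi=u$, the tracks are all permutations of the list, each with the window $[0,s]$. In this case we assume that $D$ is bounded by a constant.

A leaf has one empty track with the window $[0,0]$. An *arrangement* chooses a track and a window at every node of both trees. The arrangements produce all pairs of $\pi$-reorderings, possibly with repetitions.

Given an arrangement and an alignment of the arranged trees, we define its *shape* by relabeling the nodes of the alignment. The new label tells whether the node is a 1-single, a 2-single or a pair. For each component, it also tells whether its chosen track is reversed and whether it is a first child in the input order. For $\pi=u$, it gives instead the position of the component among its siblings in the input order. The set of new labels is fixed and finite.

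We use the following form of the theorem of Thatcher and Wright [14] (see also [2]).

**Proposition 1.** *Let $\varphi$ be a sentence of monadic second-order logic (MSO) on ordered forests over a finite alphabet. Then there are a finite monoid $H$, maps $\delta_a:H\to H$ and a map $h$ from forests to $H$ such that*
$$h(\emptyset)=1,\qquad h(F\bullet F')=h(F)h(F'),\qquad h(a(F))=\delta_a(h(F)),$$
*and $h(F)$ determines whether $F$ satisfies $\varphi$.*

**Lemma 3.** *There is an MSO sentence $\varphi$, depending only on $\pi$ and on the degree bound if $\pi=u$, with the following property. Among all combinations of an arrangement and an alignment, those whose shape satisfies $\varphi$ correspond bijectively, through their pair sets, to the nonempty $\pi$-alignable mappings.*

*Proof.* The nodes of $T_i$ are the $i$-singles and the pairs of the shape. The parent of such a node in $T_i$ is its nearest proper ancestor of one of these two kinds, and the arranged sibling order is inherited from the shape.

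The input order is also definable. We start at the child marked as first and proceed cyclically in the direction recorded at the parent. For $\pi=u$, the labels give the input order directly.

An arbitrary arrangement is described by a bounded number of node sets. For each tree, we use the set of nodes with a reversed track and the set of children that begin a window. For $\pi=u$, we use the set of children put in position $j$, for each $j\le D$. Order the arrangements lexicographically by the membership bits of these sets along the input preorders. MSO can define the current arrangement, quantify over the others, and compare them. It can also say that the pair set is order-preserving for a quantified arrangement.

Let $\varphi$ say that the alignment is normal and that its pair set is order-preserving for no smaller arrangement. For a nonempty $\pi$-alignable $M$, only the least arrangement for which $M$ is order-preserving can qualify. By Lemma 2, that arrangement has exactly one normal alignment with pair set $M$. □

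### 4.2 Recurrences

We apply Proposition 1 to this sentence and compute in the monoid algebra $\mathbf R[H]$, extending each $\delta_a$ linearly. An operation in $\mathbf R[H]$ takes a constant number of real additions and multiplications. We do not try to make this constant small.

Let $U$ be a track of $u\in T_1$ and $V$ a track of $v\in T_2$. Consider the forest at positions $i+1,\dots,j$ of $U$ and the forest at positions $k+1,\dots,l$ of $V$. A repeated child is treated as a separate copy. Let $\mathcal F_{U,V}(i,k;j,l)$ be the sum of $\sigma(M)h(F)$ over all arrangements of the nodes in these forests and all alignments of the arranged forests. Here $M$ is the pair set and $F$ is the shape. This value is $1$ if $(j,l)=(i,k)$, and we set it to $0$ if $j<i$ or $l<k$.

In the remaining cases, let $x$ be the $j$-th entry of $U$ and $y$ the $l$-th entry of $V$. As in [7], the root of the last tree of the alignment is $(x,y)$, $x$ or $y$. Omitting terms with a negative index, we obtain
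$$
\begin{aligned}
\mathcal F_{U,V}(i,k;j,l)={}&\mathcal F_{U,V}(i,k;j-1,l-1)\,\mathcal T_{x,y}\\
&+\sum_{q\le l}\mathcal F_{U,V}(i,k;j-1,q)\,\mathcal T^1_{x,V}[q,l]\\
&+\sum_{p\le j}\mathcal F_{U,V}(i,k;p,l-1)\,\mathcal T^2_{U,y}[p,j],
\end{aligned}\tag{1}
$$
where
$$
\begin{aligned}
\mathcal T_{x,y}&=\sigma(x,y)\sum_{X,[p,p']}\ \sum_{Y,[q,q']}\delta\bigl(\mathcal F_{X,Y}(p,q;p',q')\bigr),\\
\mathcal T^1_{x,V}[q,l]&=\sum_{X,[p,p']}\delta\bigl(\mathcal F_{X,V}(p,q;p',l)\bigr),\\
\mathcal T^2_{U,y}[p,j]&=\sum_{Y,[q,q']}\delta\bigl(\mathcal F_{U,Y}(p,q;j,q')\bigr).
\end{aligned}\tag{2}
$$
The sums range over the tracks and windows $X,[p,p']$ of $x$ and $Y,[q,q']$ of $y$. In each term, $\delta$ is $\delta_a$ for the label $a$ of the new root, which the term determines.

**Theorem 1.** *Using only additions and multiplications on the similarities, we can compute $\mathcal K^b(T_1,T_2)$ in $O(nmD^2)$ time, and $\mathcal K^c(T_1,T_2)$ and $\mathcal K^{cb}(T_1,T_2)$ in $O(nmdD^2)$ time. If $D$ is bounded by a constant, then we can compute $\mathcal K^u(T_1,T_2)$ in the same way in $O(nm)$ time. For fixed trees, these algorithms are monotone circuits.*

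*Proof.* Give each root a dummy parent with a one-element track. By Lemma 3, the kernel is 1 plus the sum of the coefficients of the accepting elements of $H$ in $\mathcal F(0,0;1,1)$ for these two tracks.

We process the node pairs $(u,v)$ bottom-up. Each node has $O(1)$ tracks. Call $(i,k)$ the *source* of $\mathcal F_{U,V}(i,k;j,l)$. For one source, evaluating (1) for all $(j,l)$ takes $O((d(u)+1)(d(v)+1)D)$ time. The sums in (2) use each computed value $O(1)$ times.

For $\pi\in\{b,u\}$, every window starts at 0, so only the $O(D)$ sources with $i=0$ or $k=0$ are needed. For $\pi\in\{c,cb\}$, there are $O(dD)$ sources in all. Since $\sum_{u,v}(d(u)+1)(d(v)+1)=O(nm)$, the time bounds follow. The sequence of operations does not depend on $\sigma$. □

With subtraction, we can evaluate the recurrences in blocks, in the spirit of Valiant [15].

**Theorem 2.** *For every $\varepsilon>0$, we can compute $\mathcal K^b(T_1,T_2)$ in $O(nmD^{\omega-1+\varepsilon})$ time, and $\mathcal K^c(T_1,T_2)$ and $\mathcal K^{cb}(T_1,T_2)$ in $O(nmdD^{\omega-1+\varepsilon})$ time, on the real RAM.*

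*Proof.* Fix $U$ and $V$. For each $(j,l)$, collect the values for all sources in a vector. Pad its length to $S=\Theta(D)$ for $\pi=b$ and to $S=\Theta(dD)$ otherwise. We compute these vectors in lexicographic order of $(j,l)$.

The two sums in (1) multiply sequences of these vectors by upper triangular matrices. There are $O(d(u))$ matrices $\mathcal T^1$ of order $O(d(v)+1)$, and $O(d(v))$ matrices $\mathcal T^2$ of order $O(d(u)+1)$.

Pad such a matrix to an order $g=O(D)$ that is a power of two, and treat its diagonal directly. Partition the rest into the blocks $I\times J$ in which $I$ and $J$ are the two halves of a dyadic interval. All input vectors of a block are known before any of its outputs is needed. A block of order $\beta$ can therefore be applied by $O(S/\beta)$ square matrix products, in $O(S\beta^{\omega-1+\varepsilon})$ time.

There are $O(g/\beta)$ blocks of order $\beta$, so the whole matrix costs $O(SgD^{\omega-2+\varepsilon})$. The pair $(u,v)$ thus costs $O(S(d(u)+1)(d(v)+1)D^{\omega-2+\varepsilon})$, and we sum over $(u,v)$. □

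## 5 Lower Bounds for Cyclically Ordered Trees

Throughout this section, $\pi\in\{b,c,cb\}$. In all three cases, the two children of a binary node may be exchanged.

### 5.1 Two Trees Interlocked in a Ring

Fix $L\in\{3,4\}$, $N\ge2$, $r\ge1$ and $0\le r'\le r$. We build $2L$ *zones*, indexed by $t=1,\dots,2L$ modulo $2L$. Let $r_t=r$ for even $t$ and $r_t=r'$ for odd $t$. Put $k_t=r_tN$, and identify $[r_t]\times\mathbf Z_N$ with $[k_t]$ in lexicographic order. We identify a vector $z\in\mathbf Z_N^{r_t}$ with the subset $\{(a,z(a))\mid a\in[r_t]\}$ of $[k_t]$. Note that $k_{t-1}=k_{t+1}$.

The *carrier* of zone $t$ is the binary tree $G=G_{k_{t+1}}$ defined by
$$G_0=\langle\beta'\bullet\alpha'\rangle,\qquad G_e=\langle G_{e-1}\bullet g_e\rangle,$$
where $\beta'$, $\alpha'$ and the $g_e$ are leaves. For each $z\in\mathbf Z_N^{r_t}$, the *cell* $z$ of zone $t$ is a fresh copy of the forest
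$$\alpha\bullet \mathit{in}_1\bullet\cdots\bullet \mathit{in}_{k_t}\bullet G\bullet \mathit{out}_{k_t}\bullet\cdots\bullet \mathit{out}_1\bullet\beta,$$
in which every tree except $G$ is a leaf. A zone is the concatenation of its cells in any fixed order, and the *rank* of a cell is its position in this order. If $r_t=0$, then the zone has one cell.

The tree $S_1$ consists of a root above the zones $1,3,\dots,2L-1$. The tree $S_2$ consists of a root above the zones $2,4,\dots,2L$. We call these two roots the *hubs*.

For $\pi=b$, we use only $L=3$ and $r'=0$, and we reroot $S_1$ at the innermost internal node of the carrier of zone 1. Explicitly, let $k=rN$. Let $Y_{k+1}$ be the hub with the following children, in order: $\beta$ of zone 1, the trees of zones 3 and 5, and $\alpha$ of zone 1. Using the leaves of the carrier of zone 1, put
$$Y_e=\langle g_e\bullet Y_{e+1}\rangle\quad(e=k,\dots,1),\qquad S_1=\langle\alpha'\bullet Y_1\bullet\beta'\rangle.$$

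For a cell $z$ of zone $t$ and a cell $z'$ of zone $t+1$, we declare the following leaf pairs *admissible*. No other pair is admissible.

| Kind | Leaf in $z$ | Leaf in $z'$ | Condition | Weight |
|---|---|---|---|---|
| $\alpha$-pair | $\alpha'$ | $\alpha$ | none | $1$ |
| in-pair | $g_e$ | $\mathit{in}_e$ | none | $w_t(e,z,z')$ |
| out-pair | $\mathit{out}_e$ | $g_e$ | $e\notin z$ | $1$ |
| $\beta$-pair | $\beta$ | $\beta'$ | none | $1$ |

The $\alpha$-pairs and the $\beta$-pairs are the *markers*. They form $4L$ *classes*, according to their kind and to $t$.

Given one cell $z_t$ in each zone, we define the *ring mapping* $M(z_1,\dots,z_{2L})$ by pairing all leaves of the carrier in each $z_t$ as follows.

- The leaf $\beta'$ is paired with $\beta$ of $z_{t-1}$, and $\alpha'$ is paired with $\alpha$ of $z_{t+1}$.
- If $e\notin z_{t-1}$, then $g_e$ is paired with $\mathit{out}_e$ of $z_{t-1}$.
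- If $e\in z_{t-1}$, then $g_e$ is paired with $\mathit{in}_e$ of $z_{t+1}$.

Thus the leaves that reach $z_{t+1}$ spell out $z_{t-1}$. The total weight of the ring mappings is
$$Q=\sum_{z_1,\dots,z_{2L}}\ \prod_{t=1}^{2L}\ \prod_{e\in z_{t-1}}w_t(e,z_t,z_{t+1}).\tag{3}$$

**Lemma 4.** *Every ring mapping is $\pi$-alignable.*

*Proof.* By Lemma 2(1), it is enough to give a core. Reorder the carrier in $z_t$ so that $g_e$ is a left child exactly when $e\notin z_{t-1}$. Replace each leaf with its pair, and call the resulting tree $X_t$.

From left to right, the partners of these leaves are the mapped leaves $\mathit{out}_e$ of $z_{t-1}$ with $e$ decreasing, then $\beta$ of $z_{t-1}$, then $\alpha$ of $z_{t+1}$, and finally the mapped leaves $\mathit{in}_e$ of $z_{t+1}$ with $e$ increasing. These are exactly the mapped leaves between the carriers in $z_{t-1}$ and $z_{t+1}$, in their cyclic order around the hub.

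For $\pi\in\{c,cb\}$, take the hub of $S_1$ as the root and the hub of $S_2$ as its only child, and put $X_1\bullet\cdots\bullet X_{2L}$ below the latter. This is a core if we rotate the children of the first hub to begin with the carrier in $z_1$, and those of the second hub to end with the carrier in $z_{2L}$.

For $\pi=b$, take the hub of $S_2$ as the root. Below it put the rerooted $S_1$, with the children of its hub replaced by $X_2\bullet\cdots\bullet X_6$ and its other leaves replaced by their pairs. In $Y_e$, put $g_e$ on the left if $e\in z_6$ and on the right otherwise.

Deleting the 2-singles restores the children of the hub of $S_1$ in their given order. Deleting the 1-singles gives a list that begins with $\alpha$ and the mapped $\mathit{in}_e$ of $z_2$, with $e$ increasing. It continues with the projections of $X_2,\dots,X_6$. It ends with the mapped $\mathit{out}_e$ of $z_6$, with $e$ decreasing, and $\beta$ of $z_6$. This is the input order of $S_2$, so only children of binary nodes have been exchanged. □

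To isolate the ring mappings, we define three integer costs on the admissible pairs and extend them additively to mappings.

- The cost $\rho_1$ is 1 on the markers.
- For a marker between cell $z$ of zone $t$ and cell $z'$ of zone $t+1$, the cost $\rho_2$ is $\mathrm{rank}(z)-\mathrm{rank}(z')$.
- The cost $\rho_3$ is $-2$ on the out-pairs and $-1$ on the in-pairs.

All other costs are 0. Let $\mathcal A$ be the set of $\pi$-alignable mappings between $S_1$ and $S_2$ that consist of admissible pairs and contain a marker of every class. Let $\mu=-\sum_t(2k_t-r_t)$.

**Lemma 5.** *The lexicographic minimum of $(\rho_1,\rho_2,\rho_3)$ over $\mathcal A$ is $(4L,0,\mu)$, and it is attained exactly by the ring mappings.*

*Proof.* By Lemma 4, the ring mappings lie in $\mathcal A$, and they have the stated costs. Every $M\in\mathcal A$ has $\rho_1(M)\ge4L$, so suppose that equality holds. Let $R_t$ be the set of pairs of $M$ between zones $t$ and $t+1$. It contains exactly one $\alpha$-pair $A_t$ and exactly one $\beta$-pair $B_t$.

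*The cyclic order.* Choose $\pi$-reorderings for which $M$ is order-preserving, and close the common order of $M$ into a cycle. The following two facts hold.

- **(a)** The branches at each hub occupy arcs of the cycle, in their original cyclic order or in its reverse.
- **(b)** If both $\alpha'$ and $\beta'$ of one carrier are mapped, then their pairs are neighbors on the cycle.

These facts also hold for the rerooted tree. There, the carrier of zone 1 occupies the complement of the interval below the hub, and its leaves $\alpha'$ and $\beta'$ are the two ends of the linear order.

By (a), the set $R_{t-1}\cup R_t$ of pairs meeting zone $t$ is an arc. The set $R_t$ is the intersection of two such arcs, both of which miss $R_{t+2}$, so it is an arc as well. It is adjacent to $R_{t-1}$ and to $R_{t+1}$. Hence we can orient the cycle so that it reads $R_1,R_2,\dots,R_{2L}$.

Each tree has at least three zones, and these now appear in increasing cyclic order. Thus neither hub is reversed in (a). Consequently, *the rank of the cell used in zone $t$ is nondecreasing along the arc $R_{t-1}R_t$*.

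*The cost $\rho_2$.* Group the terms of $\rho_2(M)$ by zones. With all ranks taken in zone $t$, this zone contributes
$$\mathrm{rank}(A_t)+\mathrm{rank}(B_t)-\mathrm{rank}(A_{t-1})-\mathrm{rank}(B_{t-1}).$$
Each of the first two ranks is at least each of the last two. Hence $\rho_2(M)\ge0$. Equality forces the four markers meeting zone $t$ to use a single cell $z_t$, for every $t$.

Suppose that equality holds. By (b), $B_{t-1}$ and $A_t$ are neighbors. Therefore each arc $R_t$ begins with $A_t$ and ends with $B_t$. Both of these pairs join $z_t$ and $z_{t+1}$. Since the ranks are nondecreasing, every pair in $R_t$ joins $z_t$ and $z_{t+1}$.

*The cost $\rho_3$.* Every pair other than a marker now uses exactly one leaf $g_e$ of the carrier in some $z_t$. If $e\notin z_{t-1}$, then the unique cheapest choice for this leaf is its out-pair with $z_{t-1}$. If $e\in z_{t-1}$, then that pair is not admissible, and the unique cheapest choice is its in-pair with $z_{t+1}$. Hence $\rho_3(M)\ge\mu$, with equality only for $M=M(z_1,\dots,z_{2L})$. □

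### 5.2 Monotone Circuits

The next lemma adapts the argument of Komarath *et al.* [8] to larger scopes and to sums of disjoint copies.

Let $E_1,\dots,E_q$ be sets, called *scopes*, with union $W$. Let $\Gamma$ be the graph on $W$ that joins two elements when they share a scope. For $p\ge1$, consider
$$P=\sum_{i=1}^{p}\ \sum_{f:W\to\{0,1\}}\ \prod_{j=1}^q x_{i,j,f|_{E_j}},$$
where different subscripts denote different variables.

**Lemma 6 (*cf.* [8]).** *Suppose that every chordal supergraph of $\Gamma$ on $W$ has a clique of size $\kappa$, where $\kappa>|E_j|$ for all $j$. Then every monotone circuit for $P$ has size at least $p\,2^\kappa$.*

*Proof.* A *parse tree* is obtained by unfolding the circuit from the output, keeping one input of each addition and both inputs of each multiplication. Since nothing cancels, every parse tree with a nonzero product yields a monomial of $P$.

For each monomial $(i,f)$, fix a parse tree that yields it. For $v\in W$, let $\tau_v$ be the smallest subtree containing all variable leaves whose scope contains $v$. The intersection graph of these subtrees contains $\Gamma$ and is chordal [4], so it has a clique $K$ of size $\kappa$. Pairwise intersecting subtrees of a tree have a common node. The node common to all $\tau_v$ with $v\in K$ is not a leaf, because no scope contains $K$. We charge $(i,f)$ to the gate at this node.

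Removing the node splits the monomial as $m_0m_1m_2$. Here $m_0$ comes from outside its subtree, and $m_1$ and $m_2$ come from its inputs, with $m_2=1$ at an addition. By the minimality of $\tau_v$, each $v\in K$ occurs in scopes of at least two of these three parts.

Let $(i',f')$, split as $m_0'm_1'm_2'$, be charged to the same gate. Replacing any one part $m_a$ with $m_a'$ gives the product of a parse tree, and hence a monomial of $P$. Every monomial of $P$ has exactly one variable for each $j$, so $m_a$ and $m_a'$ use the same indices $j$.

For $v\in K$, replace one of the parts in which $v$ occurs. The resulting monomial has a variable recording $i'$ and $f'(v)$, and another recording $i$ and $f(v)$. Thus $i'=i$ and $f'(v)=f(v)$. It follows that each gate is charged at most $2^{|W|-\kappa}$ times, whereas there are $p\,2^{|W|}$ monomials. □

**Lemma 7.** *Let $L=3$ and $N=2$, and regard the weights $w_t(e,z,z')$ as variables. Then the sum of $p$ copies of $Q$ in disjoint sets of variables requires monotone circuits of size at least $p\,2^{3r+2r'}$.*

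*Proof.* Let $W_t$ be the set of the $r_t$ coordinates of $z_t$. In (3), each $v\in W_{t-1}$ gives one factor with scope $\{v\}\cup W_t\cup W_{t+1}$. Hence the sum has the form of $P$. In $\Gamma$, two distinct elements are adjacent unless they lie in opposite sets $W_t$ and $W_{t+3}$.

Consider a chordal supergraph of $\Gamma$. Two non-edges from two different opposite pairs of sets would induce a cycle of length four. So all non-edges lie between one opposite pair. One set of that pair has an odd index and hence $r'$ elements. Removing it leaves a clique of size $3r+2r'$. This exceeds the scope size $1+r+r'$, and Lemma 6 applies. □

**Theorem 3.** *There is a constant $C$ with the following property. Let $\pi\in\{b,c,cb\}$, $D\ge42$, $9\le d\le D$ and $n,m\ge CD$. Then there are trees with distinct labels, $|T_1|\le n$, $|T_2|\le m$, $d(T_1)\le d$ and $d(T_2)\le D$ such that every monotone circuit computing $\mathcal K^\pi(T_1,T_2)$ from the variables $\sigma(u,v)$ has size*
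$$\Omega\!\left(\frac{nmD^2}{\log^4D}\right)\ \text{ if }\pi=b,\qquad \Omega\!\left(\frac{nmdD^2}{\log^4D\,\log d}\right)\ \text{ if }\pi\in\{c,cb\}.$$

*Proof.* Take $L=3$ and $N=2$. The hub of $S_2$ has degree $3\cdot2^r(4r+3)$. Let $r\ge1$ be the largest integer for which this is at most $D$. For $\pi=b$, let $r'=0$. Otherwise, let $r'\ge0$ be the largest integer with $3\cdot2^{r'}(4r'+3)\le d$. Then $d(S_1)\le d$, $d(S_2)\le D$, $|S_1|=O(r2^{r'})$ and $|S_2|=O(r2^r)$. Both sizes are $O(D)$.

To build $T_1$, take a binary tree with $p_1$ leaves $x_i$. Give each $x_i$ a single child $x_i'$, and put a copy $S_1^i$ of $S_1$ below $x_i'$. To build $T_2$, take a root $y$ above a binary tree with $p_2$ leaves $y_j$, and put a copy $S_2^j$ of $S_2$ below each $y_j$. For large enough $C$, we can choose $p_1=\Omega(n/(r2^{r'}))$ and $p_2=\Omega(m/(r2^r))$ within the size limits.

We apply Lemma 1 repeatedly to a circuit for $\mathcal K^\pi(T_1,T_2)$. First set all variables to zero, except those of the pairs $(x_i,y)$, the pairs $(x_i',y_j)$, and the admissible pairs between each $S_1^i$ and each $S_2^j$. Then keep the terms with the most pairs of the first kind. Among these, keep the terms with the most pairs of the second kind.

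A mapping has at most one pair $(x_i,y)$. If it has one, then all its other nodes in $T_1$ lie below $x_i$, so it has at most one pair $(x_i',y_j)$. If it has both, then its remaining pairs lie between $S_1^i$ and $S_2^j$. They form a $\pi$-alignable mapping between these copies, as witnessed by the forest below $(x_i',y_j)$ in the alignment.

Conversely, take the core of any $\pi$-alignable mapping between the two copies. Put above it, from bottom to top, the pair $(x_i',y_j)$, the nodes strictly between $y_j$ and $y$, the pair $(x_i,y)$, and the ancestors of $x_i$. This gives a core for $T_1$ and $T_2$.

Hence, after substituting 1 for the variables of the first two kinds, we have a circuit for $\sum_{i,j}\mathcal K^\pi(S_1^i,S_2^j)$ restricted to admissible pairs.

Next, merge each of the 12 marker classes over all $(i,j)$, and keep the terms of degree one in every class. Keep the terms of minimum $\rho_2$, and then those of minimum $\rho_3$. Substitute 1 for all variables except those of the in-pairs. By Lemma 5, the result is a sum of $p_1p_2$ copies of $Q$ in disjoint sets of variables.

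The size has grown by at most a constant factor. By Lemma 7, the original size is
$$\Omega\bigl(p_1p_2\,2^{3r+2r'}\bigr)=\Omega\bigl(nm\,2^{2r+r'}/r^2\bigr).$$
Finally, $r=\Theta(\log D)$ and $2^r=\Theta(D/\log D)$, and in the cyclic cases $2^{r'}=\Theta(d/\log d)$. □

### 5.3 Unrestricted Arithmetic

For $k$ divisible by 3, a clique of size $k$ in an $N$-vertex graph can be detected in $O(N^{\omega k/3+\varepsilon})$ time [12]. By the *$k$-clique hypothesis for the real RAM*, we mean that this machine cannot detect such a clique in $O(N^{\omega k/3-\varepsilon})$ time for any fixed $k\ge3$ and $\varepsilon>0$. This is the hypothesis used in [1], stated for the machine of Theorem 2. It is formally stronger than its version for the word RAM.

**Theorem 4.** *Assume the $k$-clique hypothesis for the real RAM, and let the labels and the table of similarities be part of the input.*

1. *For $\pi\in\{b,c,cb\}$ and $\gamma<\omega-1$, no real RAM algorithm computes $\mathcal K^\pi$ in $O(nmD^\gamma)$ time, even when $d\le9$.*
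2. *For $\pi\in\{c,cb\}$ and $\gamma<5\omega/3$, no real RAM algorithm computes $\mathcal K^\pi$ in $O((n+m)^\gamma)$ time.*

*Proof.* We first show how to decide whether $Q>0$ when all weights $w_t$ are 0 or 1. Let $n=|S_1|$ and $m=|S_2|$. Choose an integer $B$, polynomial in $n+m$, that exceeds twice the absolute values of $\rho_2$ and $\rho_3$ on all mappings. Put
$$\rho=B^2\rho_1+B\rho_2+\rho_3,\qquad \rho^*=4LB^2+\mu,\qquad\Lambda=2^{nm+1}.$$
Give each admissible pair the similarity equal to its weight times $\Lambda^{-\rho}$, and give all other pairs the similarity 0. Repeated squaring builds this table in $O(nm\log(n+m))$ time.

Evaluate the kernel $2^{4L}$ times, setting each subset of the marker classes to zero in turn. Inclusion–exclusion gives $\sum_{M\in\mathcal A}\sigma(M)$. There are at most $2^{nm}$ mappings. By Lemma 5, this sum is therefore $\Lambda^{-\rho^*}(Q+\theta)$ with $0\le\theta\le1/2$. One comparison now decides whether the integer $Q$ is positive.

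Now take a graph with vertex set $\mathbf Z_N$, and let $r$ be a constant.

(1) We may assume that $\gamma\ge0$. Take $L=3$ and $r'=0$. For odd $t$, let $w_t((a,v),z,z')=1$ exactly when $v$ and the entries of $z'$ form a clique on $r+1$ vertices. A term of (3) is nonzero exactly when $z_2,z_4,z_6$ together form a clique on $3r$ vertices.

Here $n=O(N)$, $m,D=O(N^{r+1})$ and $d\le9$. We thus detect such a clique in $O(N^{1+(r+1)(1+\gamma)}\log N)$ time. Since $1+\gamma<\omega$, this contradicts the hypothesis for large $r$.

(2) We may assume that $\gamma\ge2$. Take $L=4$ and $r'=r$, and define the weights as follows.

- For $t=2,\dots,6$, let $w_t((a,v),z,z')=1$ exactly when $v$ and the entries of $z$ and $z'$ form a clique on $2r+1$ vertices.
- For $t=7,8,1$, let $w_t((a,v),z,z')=1$ exactly when $v+z(a)+z'(a)=0$ in $\mathbf Z_N$.

The second group of weights enforces
$$z_6+z_7+z_8=z_7+z_8+z_1=z_8+z_1+z_2=0.$$
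Equivalently, $z_6=z_1$, $z_7=z_2$ and $z_8=-z_1-z_2$. The first group then requires every three cyclically consecutive vectors among $z_1,\dots,z_5$ to form a clique. Any two of these five vectors occur in such a triple. Hence $Q>0$ exactly when the graph has a clique on $5r$ vertices.

Here $n,m=O(N^{r+1})$, so we detect such a clique in $O(N^{(r+1)\gamma}\log N)$ time. Since $\gamma<5\omega/3$, this contradicts the hypothesis for large $r$. □

## 6 Conclusion

In this paper, we have proved the conjecture of Hirata, Kuboyama and Yoshino on the alignable mapping kernel and determined how far monotone computation can improve its bounds. When the similarities are independent inputs, the conjectured $O(nmD^2)$ for biordered trees is optimal up to logarithmic factors. In the same sense, the conjectured $O(nmdD^3)$ for the cyclic cases can be lowered by a factor $D$ and no further. For unrestricted arithmetic and unbounded alphabets, the best exponent of $D$ for biordered trees is $\omega-1$ under the $k$-clique hypothesis for the real RAM.

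Several questions remain. With unrestricted arithmetic, the exponent in $n+m$ for the cyclic cases lies between the conditional bound $5\omega/3$ and $\omega+2$. Our lower bounds also leave the case of a fixed alphabet open.

Finally, recurrences (1) and (2) can be read in the $(\min,+)$ semiring. They then give the minimum alignment distance over all cyclic reorderings in $O(nmdD^2)$ time, compared with $O(nmdD^3)$ in [16]. Our cyclic lower bounds do not transfer to this distance, since they select the markers by degree extraction or by inclusion–exclusion. Whether the cyclic distance is easier than the cyclic kernel is left for future work.
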